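# The Training Time of α-GAN and the Limits of Tuning α

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long α-GAN takes to train when the discriminator is optimal and the generated samples follow their gradients. For every smooth positive data density and initialization on a torus, the training time is bounded above and below by an explicit variational quantity, with constants that depend only on α and the accuracy. It follows that increasing α never speeds up training by more than a constant factor, up to a factor of three in the accuracy. In particular, no schedule of values α ≥ 1 improves on vanilla GAN in this sense, on any instance. For product distributions, the training time is $\exp\{(\min\{\alpha,1\}+o(1))D_{\rm KL}\}$, where $D_{\rm KL}$ is the relative entropy of the initialization from the data. Although all Arimoto divergences are equivalent in convergence, two distinct α-GANs are equivalent in training if and only if both parameters exceed 1.

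## I. Introduction

Goodfellow *et al.* [1] proposed to learn a distribution by training a generator against a classifier, the discriminator. Against the best discriminator, the generator of their *vanilla* generative adversarial network (GAN) minimizes the Jensen-Shannon divergence. Nowozin *et al.* [2] extended the construction to other $f$-divergences. Arjovsky and Bottou [3] showed that a near-perfect discriminator can leave the generator with almost no gradient.

Kurri, Sypherd, and Sankar [4] replaced log-loss by α-loss [5] to obtain α-GAN, whose generator minimizes the Arimoto divergence of order α. They proved that these divergences are all equivalent in convergence [4, Theorem 5] (see also [6]), and Welfert *et al.* [7] extended this to symmetric $f$-divergences. The authors of [4] also noted that α affects the generator's trajectory, and they suggested that raising α from 1 towards ∞ may relieve vanishing gradients and mode collapse.

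We ask how far the equivalence extends from the divergences to the training trajectories, and how much raising α can gain. We keep the ideal setting of [4], with unlimited samples and capacity. Our contributions are the following.

- We characterize the training time from every initialization, with constants independent of the dimension and of the data (Theorem 1). The losses matter only through one number, their *index*. The result also covers non-saturating and dual-objective GANs.
- We prove an instance-by-instance lower bound: no schedule with values in $[\alpha,\infty)$ beats the constant choice α by more than a constant factor (Theorem 2).
- We find the exact exponent of the training time for product distributions (Theorem 3), and its worst-case order in every fixed dimension $d\ge3$ (Theorem 4).
- We show that the equivalence in [4] extends to training on $(1,\infty)$ and no further. On $(0,1]$ the α-GANs form a strict hierarchy (Theorem 5).

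Section II describes the dynamics and earlier work. Section III characterizes the training time, and Section IV applies this to the tuning of α. Section V treats equivalence. The longer proofs are in the appendices.

## II. α-GAN and Its Gradient Flow

The sample space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The real distribution $P_r$ and the initial generated distribution $Q_0$ have smooth positive densities $p$ and $q_0$. We call $(d,P_r,Q_0)$ an *instance*. The symbols $\mathbb E$ and $\|\cdot\|_\nu$ denote expectation and the $L^\nu$ norm under $P_r$.

**Definition 1** ([4], [5]). For $\alpha\in(0,\infty)$ and a discriminator output $D\in(0,1)$, α-loss is
$$\ell_\alpha(1,D)=\frac{\alpha}{\alpha-1}\left(1-D^{1-1/\alpha}\right),\qquad \ell_\alpha(0,D)=\ell_\alpha(1,1-D),$$
with $\ell_1(1,D)=-\log D$. In α-GAN, the discriminator maximizes and the generator $Q$ minimizes $-\mathbb E_{P_r}\ell_\alpha(1,D)-\mathbb E_Q\ell_\alpha(0,D)$.

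Write $u=q/p$ for the density ratio. The optimal discriminator is $D=1/(1+u^\alpha)$ [4, Theorem 1]. A generated sample at $x$ therefore pays $h(u(x))$, where $h(u)=-\ell_\alpha(0,1/(1+u^\alpha))$.

Let each sample descend its cost, $\dot x=-\nabla[h(u_t(x))]$, while the discriminator stays optimal. The generated density then satisfies $\partial_tq_t=\operatorname{div}(q_t\nabla[h(u_t)])$. Equivalently,
$$\partial_tu_t=L\Phi(u_t),\qquad Lg:=\frac1p\operatorname{div}(p\nabla g),\qquad \Phi(u):=\int_0^u zh'(z)\,dz.\tag{1}$$
We call Φ the *pressure*. For α-GAN, (1) is the Wasserstein gradient flow of the Arimoto divergence. Differentiation shows that its pressure is the discriminator's loss on real samples:
$$\Phi_\alpha(u)=\ell_\alpha\Big(1,\frac1{1+u^\alpha}\Big),\qquad \Phi_\alpha'(u)=\alpha u^{\alpha-1}(1+u^\alpha)^{1/\alpha-2}.\tag{2}$$
We exclude $\alpha=\infty$, where the optimal discriminator is a hard decision and supplies no gradient. Theorem 2 is uniform as $\alpha\to\infty$.

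The *training time* to accuracy $\varepsilon\in(0,1)$ is
$$T_\Phi(\varepsilon)=\inf\{t\ge0: D_{\rm TV}(Q_t\|P_r)\le\varepsilon\},\qquad D_{\rm TV}(Q_t\|P_r)=\mathbb E(u_t-1)_+.$$
We write $T_\alpha$ for $T_{\Phi_\alpha}$.

We use the following classical fact on uniformly parabolic equations [11, Ch. V]. If Φ is smooth with $\Phi'>0$ on the range of a smooth initial datum, then (1) has a unique smooth solution for all $t\ge0$, and the solution stays in that range.

### A. Background on Training Dynamics

Flows of the form (1) were used to model generative training by Gao *et al.* [9] and Yi *et al.* [10]. Huang and Zhang [8] identified vanilla GAN training with the simulation of the case $\alpha=1$. They proved convergence in total variation on $\mathbb R^d$, without a rate. Welfert *et al.* [7] analyzed how tuning the losses changes the gradient at a given generator, but not the time needed to converge.

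For $\alpha<1$ and large $u$, equation (1) resembles the fast diffusion equation $\partial_tu=\Delta u^{1-\alpha}$. Brezis and Friedman [12] showed that a point mass does not spread under that equation when $\alpha\ge2/d$. Pierre [13] characterized its admissible initial measures by a Sobolev capacity, and Porzio *et al.* [14] linked bounded nonlinearities to Newtonian capacity. These are the closest antecedents of Theorem 1, which is a quantitative and dimension-free counterpart of such criteria. The threshold $2/d$ and the power scaling in Theorem 4 are those of this theory [15].

Potentials are an established tool for nonlinear diffusion; see, e.g., [16]. Their linear analogue is the comparison of mixing times with optimal stopping rules, due to Aldous [17] and to Lovász and Winkler [18]. Our proof also uses a time-derivative estimate of Crandall and Pierre [19] and the $H^{-1}$ energy of Brezis [20]. We derive both in the form needed.

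## III. Loss Function Perspective of Training Time

Equation (1) makes sense for other increasing generator costs $h$. What matters is the behavior of the pressure where the generator overproduces.

**Definition 2.** Let Φ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\Phi(0)=0$ and $\Phi'>0$. It has *index* $\beta\ge0$ if, as $u\to\infty$, the function $u^\beta\Phi'(u)$ has a finite positive limit and $u\Phi''(u)/\Phi'(u)\to-\beta$.

By (2), α-GAN has index α. The $(\alpha_D,\alpha_G)$-GANs of [7] use $D=1/(1+u^{\alpha_D})$. For $\alpha_G\ge1$, their indices are as follows.

| Generator | Cost $h$ | $\Phi'$ | Index |
|---|---|---|---|
| saturating | $-\ell_{\alpha_G}(0,D)$ | $\alpha_DD(1-D)^{1-1/\alpha_G}$ | $\alpha_D$ |
| non-saturating | $\ell_{\alpha_G}(1,D)$ | $\alpha_D(1-D)D^{1-1/\alpha_G}$ | $\alpha_D(1-1/\alpha_G)$ |

In particular, the non-saturating vanilla GAN of [1] has index 0.

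To each index we attach a norm:
$$\|W\|_{(\beta)}=\begin{cases}\|W\|_{1/(1-\beta)},&0\le\beta<1,\\ \inf\{\lambda>0:\mathbb E\,e^{|W|/\lambda}\le2\},&\beta=1,\\ \|W\|_\infty,&\beta>1.\end{cases}$$
Since $P_r$ is a probability measure, these norms satisfy
$$\mathbb E|W|\le\|W\|_{(\beta_1)}\le C(\beta_1)\|W\|_{(\beta_2)}\qquad(\beta_1\le\beta_2).\tag{3}$$

**Definition 3.** A smooth function $W$ is *ε-admissible* if $\mathbb E(u_0-1+LW)_+\le\varepsilon$. Let
$$R_\beta(\varepsilon)=\inf\{\|W\|_{(\beta)}: W\text{ is }\varepsilon\text{-admissible}\}.$$

The admissible set does not depend on the losses. It is nonempty, because the Poisson equation $-LW=u_0-1$ has a smooth solution.

**Theorem 1** (training time). *Let Φ have index β and let $\varepsilon\in(0,1)$. There are constants $c=c(\Phi)>0$ and $C=C(\Phi,\varepsilon)$ such that, for every instance,*
$$c\,R_\beta(\varepsilon)\ \le\ T_\Phi(\varepsilon)\ \le\ C\,R_\beta(\varepsilon/3).$$

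Appendix A contains the proof. For the lower bound, the time integral of the pressure is itself admissible. For the upper bound, we use the flow to turn an arbitrary admissible $W$ into a bounded one, and then apply an energy estimate.

**Remark 1.** For $0<\alpha<1$, duality of $L^\nu$ spaces gives
$$R_\alpha(0)=\sup\{\mathbb E_{Q_0}\varphi-\mathbb E_{P_r}\varphi:\ \|L\varphi\|_{1/\alpha}\le1\}.$$
Thus α-GAN minimizes an $f$-divergence, but the time it needs is governed by an integral probability metric with a second-order constraint, evaluated after discarding an ε fraction of the mass.

## IV. Limits of Tuning α

A *schedule* is a piecewise constant function $\alpha(t)$ with finitely many jumps in each bounded interval. It may be chosen with full knowledge of the instance. Let $T_{\alpha(\cdot)}$ be the training time when the pressure at time $t$ is $\Phi_{\alpha(t)}$.

**Theorem 2** (lower bound for all schedules). *For $\alpha\in(0,\infty)$ and $\varepsilon\in(0,1)$, there is $c=c(\alpha,\varepsilon)>0$ such that, for every instance and every schedule with values in $[\alpha,\infty)$,*
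$$T_{\alpha(\cdot)}(\varepsilon/3)\ \ge\ c\,T_\alpha(\varepsilon).$$

See Appendix B for the proof.

**Remark 2.** Take $\alpha=1$. On any instance where vanilla GAN is slow, whether from a collapsed initialization or from small gradients, every tuning within $[1,\infty)$ is slow too. So the remedy suggested in [4] gains at most a constant factor in this model. The theorem does not address constrained discriminators or finite samples.

The next result shows that lowering α below 1 can gain an exponential factor.

**Theorem 3** (high dimension). *Let $P\ne Q$ have smooth positive densities on $\mathbb T$, and let $P_r=P^{\otimes d}$ and $Q_0=Q^{\otimes d}$. If Φ has index β, then for every $\varepsilon\in(0,1)$,*
$$\lim_{d\to\infty}\frac1d\log T_\Phi(\varepsilon)=\min\{\beta,1\}\,D_{\rm KL}(Q\|P).$$

The proof is in Appendix C. For α-GAN, the exponent grows linearly in α and saturates at vanilla GAN. The finer estimates below separate $\alpha=1$ from $\alpha>1$.

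**Theorem 4** (fixed dimension). *Fix $d\ge3$, $P_r$, $\varepsilon\in(0,1)$, and Φ of index β. As $M\to\infty$,*
$$\sup_{Q_0:\,u_0\le M}T_\Phi(\varepsilon)\ \asymp\ \Gamma_\beta(M):=\begin{cases}1,&\beta<2/d,\\ (\log M)^{1-2/d},&\beta=2/d,\\ M^{\beta-2/d},&2/d<\beta<1,\\ M^{1-2/d}/\log M,&\beta=1,\\ M^{1-2/d},&\beta>1.\end{cases}$$

We prove this in Appendix D.

**Remark 3.** A learning rate $\eta(t)$ only reparametrizes time, and it cannot remove these lower bounds without making some velocities large. While $D_{\rm TV}(Q_t\|P_r)>\varepsilon$, we have $\max u_t\ge1+\varepsilon$ and $\min u_t\le1$. Hence
$$\max|\nabla[h(u_t)]|\ge\frac{h(1+\varepsilon)-h(1)}{\sqrt d}.$$
If no sample may move faster than unit speed, then $\eta(t)=O(\sqrt d)$ throughout this period.

## V. Equivalence Properties of α-GAN

We now formulate the analogue, for training, of equivalence in convergence. Say that $\alpha_1$-GAN is *at least as fast* as $\alpha_2$-GAN if, for every $\varepsilon\in(0,1)$, there are $\varepsilon'\in(0,1)$ and $C$ such that
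$$T_{\alpha_1}(\varepsilon)\le C\left(1+T_{\alpha_2}(\varepsilon')\right)\quad\text{for all instances.}\tag{4}$$
Two GANs are *equivalent in training* if each is at least as fast as the other.

**Theorem 5.** *$\alpha_1$-GAN is at least as fast as $\alpha_2$-GAN if and only if $\alpha_1\le\alpha_2$ or $\alpha_2>1$. Hence two distinct α-GANs are equivalent in training if and only if both parameters exceed 1.*

*If $d\ge3$ and $P_r$ are fixed and only $Q_0$ varies, the equivalence classes are $(0,2/d)$, $(1,\infty)$, and the individual points of $[2/d,1]$.*

*Proof.* If $\alpha_1\le\alpha_2$ or $\alpha_2>1$, then $R_{\alpha_1}\le CR_{\alpha_2}$, by (3) and because the norms coincide for all indices above 1. Theorem 1 gives (4) with $\varepsilon'=\varepsilon/3$.

Now let $\alpha_1>\alpha_2$ and $\alpha_2\le1$. Fix any $d\ge3$ with $2/d\le\alpha_1$, and any $P_r$. Then $\Gamma_{\alpha_1}(M)/\Gamma_{\alpha_2}(M)\to\infty$. Taking the supremum of (4) over $u_0\le M$ would contradict Theorem 4.

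For fixed $d$ and $P_r$, the only remaining case is $\alpha_1<2/d$. There $T_{\alpha_1}(\varepsilon)$ is bounded over all $Q_0$ by Theorem 4, so (4) holds. ∎

## VI. Conclusion

In the ideal gradient-flow model, the training time of α-GAN is determined by the norm of an approximate solution of one Poisson equation, and α selects the norm. The norm grows with α and stops changing once $\alpha>1$. Any benefit of raising α beyond a constant factor must therefore come from features outside this model, such as restricted networks, finite samples, or imperfectly trained discriminators. We have not optimized the dependence of the constants on ε.

## Appendix A: Proof of Theorem 1

### Preliminaries

Integration by parts gives $\mathbb E[fLg]=-\mathbb E[\nabla f\cdot\nabla g]$. In particular $\mathbb E[Lg]=0$, so (1) preserves the mean. Also, $\mathbb E[\chi(g)Lg]\le0$ for smooth nondecreasing χ. Letting χ approach the indicator of $(0,\infty)$ yields Kato's inequality:
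$$\mathbb E[\mathbf 1_{\{g>0\}}Lg]\le0\quad\text{for smooth }g.\tag{5}$$

Let $u$ and $v$ be two solutions of (1). For almost every $t$,
$$\frac{d}{dt}\mathbb E(u_t-v_t)_+=\mathbb E\big[\mathbf 1_{\{u_t>v_t\}}L(\Phi(u_t)-\Phi(v_t))\big]\le0.\tag{6}$$
In particular, the flow preserves order.

**Lemma 1** (after [19]). *Suppose that $\Phi'^2\le-a\Phi\Phi''$ on $[K,\infty)$, where $a,K>0$. Every solution with $v_0\ge K$ satisfies, pointwise and for every $H>0$,*
$$\int_0^H\Phi(v_t)\,dt\ \ge\ \frac{H}{a+1}\Phi(v_H).$$

*Proof.* Put $y=\partial_tv$, $\zeta=a\Phi/\Phi'$, and $z=ty-\zeta(v)$. On $[K,\infty)$ we have $\zeta'=a-a\Phi\Phi''/\Phi'^2\ge a+1$.

Since $\Phi'(v)z=t\,\partial_t\Phi(v)-a\Phi(v)$, we get $L(\Phi'(v)z)=t\,\partial_ty-ay$. Therefore
$$\partial_tz=L(\Phi'(v)z)-(\zeta'(v)-a-1)\,y.$$
Wherever $z>0$, we also have $y>0$. So (5), applied to $g=\Phi'(v)z$, shows that $\mathbb E z_+$ is nonincreasing. It vanishes at $t=0$, and hence $z\le0$ for all $t$.

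This means that $t^{-a}\Phi(v_t)$ is nonincreasing. Integrating $\Phi(v_t)\ge(t/H)^a\Phi(v_H)$ over $[0,H]$ proves the lemma. ∎

### Lower bound

By Definition 2, $\Phi(u)$ is at most a constant times $(1+u)^{1-\beta}$, $1+\log(1+u)$, or $1$, according as $\beta<1$, $\beta=1$, or $\beta>1$. Every density ratio satisfies $\mathbb E(1+u)=2$. Hence
$$\|\Phi(u)\|_{(\beta)}\le C_0,\tag{7}$$
where $C_0$ depends only on Φ. Define $U_t=\int_0^t\Phi(u_s)\,ds$. Then
$$u_t=u_0+LU_t,\qquad U_t\ge0,\qquad\|U_t\|_{(\beta)}\le C_0t.\tag{8}$$
If $\mathbb E(u_t-1)_+\le\varepsilon$, then $U_t$ is ε-admissible, so $R_\beta(\varepsilon)\le C_0t$.

### Upper bound

Let $\varepsilon<1/3$ and let $W$ be ε-admissible. It suffices to show that $T_\Phi(3\varepsilon)\le C\|W\|_{(\beta)}$. This is trivial if $W=0$. Otherwise, set
$$\gamma=\varepsilon/5,\qquad H=\|W\|_{(\beta)}/\delta,\qquad\rho=u_0-1+LW,$$
where $\delta\in(0,1]$ will depend only on Φ and ε. Since $\mathbb E\rho=0$, we have $\mathbb E\rho_+=\mathbb E\rho_-\le\varepsilon$.

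Let $B_t=\{U_t-W<-H\}$. Then $B_t\subseteq\{W>H\}$, and $P_r(B_t)\le\delta$ by Markov's inequality.

**Step 1: for small enough δ, there is $s\in[0,H]$ with**
$$\mathbb E[u_s\mathbf 1_{B_s}]\le\varepsilon+2\gamma.\tag{9}$$

*Case $\beta>1$.* Take $\delta=1$. Then $W\le H$, so every $B_t$ is empty.

*Case $\beta=0$.* At each point, $U_t$ increases from 0 at rate $\Phi(u_t)$, and $U_t<W$ on $B_t$. Thus $\int_0^H\Phi(u_t)\mathbf 1_{B_t}\,dt\le W_+$. Taking expectations gives an $s\le H$ with $\mathbb E[\Phi(u_s)\mathbf 1_{B_s}]\le\delta$.

Index 0 implies $u\le C_1(1+\Phi(u))$ for some $C_1=C_1(\Phi)$. So $\mathbb E[u_s\mathbf 1_{B_s}]\le2C_1\delta$, and we take $\delta=\min\{1,\gamma/C_1\}$.

*Case $0<\beta\le1$.* Choose $K,c_0>0$, depending only on Φ, such that $-u\Phi''(u)\ge\beta\Phi'(u)/2$ for $u\ge K/2$, and such that for $u\ge K$,
$$\Phi(u)\ge\begin{cases}c_0u^{1-\beta},&\beta<1,\\ c_0\log(1+u),&\beta=1.\end{cases}\tag{10}$$
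Concavity on $[K/2,\infty)$ gives $\Phi(u)\ge u\Phi'(u)/2$ for $u\ge K$. So Lemma 1 applies with $a=4/\beta$.

Let $v$ solve (1) with $v_0=u_0+K$. Then $v_t\ge u_t$, $v_t\ge K$, and $\mathbb Ev_t=K+1$. Put
$$V=\int_0^H\Phi(v_t)\,dt,\qquad F=\{V-W>\lambda H\},\qquad\lambda=\frac{(K+1)(\Phi(K+1)+1)}{\gamma}.$$
Jensen's inequality gives $\mathbb EV\le H\Phi(K+1)$, and $\mathbb E|W|\le H$. Hence $P_r(F)\le\gamma/(K+1)$. Since $L(V-W)=v_H-K-1-\rho$, inequality (5) gives
$$\mathbb E[v_H\mathbf 1_F]\le(K+1)P_r(F)+\mathbb E\rho_+\le\gamma+\varepsilon.\tag{11}$$

On $B_H\setminus F$ we have $W>H$ and $V\le W+\lambda H$. By Lemma 1,
$$\Phi(v_H)\le(a+1)(\lambda+1)\,W/H\quad\text{on }B_H\setminus F.$$
Put $\kappa=(a+1)(\lambda+1)/c_0$ and $\delta=\min\{1,\gamma/\kappa\}$. With $Y=|W|/\|W\|_{(\beta)}$, (10) shows that on this set
$$v_H\le(\kappa\delta Y)^{1/(1-\beta)}\quad(\beta<1),\qquad v_H\le e^{\kappa\delta Y}-1\le\kappa\delta(e^Y-1)\quad(\beta=1).$$
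Either bound has expectation at most $\kappa\delta\le\gamma$. Together with (11) and $u_H\le v_H$, this proves (9) with $s=H$.

**Step 2: construction of a bounded potential at time $s$.**

Let $Z=U_s-W$, so that $LZ=u_s-1-\rho$. Put $\Lambda=(C_0+1)/\gamma$ and $A=\{Z>\Lambda H\}$. By (8) and Markov's inequality, $P_r(A)\le\gamma$.

Choose smooth functions χ and ξ on $\mathbb R$, with derivatives in $[0,1]$, such that:

- χ is concave, $\chi(z)=z$ for $z\le\Lambda H$, and $\chi\le(\Lambda+1)H$;
- ξ is convex, $\xi(z)=z$ for $z\ge-H$, and $\xi\ge-2H$.

Set $Z_1=\chi(Z)$, $Z_2=\xi(Z_1)$, and $\rho_i=u_s-1-LZ_i$. Each $\rho_i$ has mean zero.

Concavity gives $LZ_1=\chi'(Z)LZ+\chi''(Z)|\nabla Z|^2\le\chi'(Z)LZ$. Therefore
$$\rho_1\ge(1-\chi'(Z))(u_s-1)+\chi'(Z)\rho\ge-\mathbf 1_A-\rho_-.$$
It follows that $\mathbb E(\rho_1)_+=\mathbb E(\rho_1)_-\le\varepsilon+\gamma$.

Similarly, convexity gives $LZ_2\ge\xi'(Z_1)LZ_1$. Since $\{Z_1<-H\}=B_s$,
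$$\rho_2\le(1-\xi'(Z_1))(u_s-1)+\xi'(Z_1)\rho_1\le u_s\mathbf 1_{B_s}+(\rho_1)_+.$$
By (9),
$$\mathbb E(\rho_2)_+\le2\varepsilon+3\gamma<1.\tag{12}$$
Moreover, $\|Z_2\|_\infty\le(\Lambda+2)H$ and $\mathbb E|LZ_2|\le\mathbb E|u_s-1|+\mathbb E|\rho_2|\le4$. Hence
$$\mathbb E|\nabla Z_2|^2=-\mathbb E[Z_2LZ_2]\le4(\Lambda+2)H.\tag{13}$$

**Step 3: energy dissipation.**

The function $w_0=1+LZ_2=u_s-\rho_2$ may take negative values. Choose a smooth $\widehat\Phi$ on $\mathbb R$ with $\widehat\Phi'>0$ that agrees with Φ on $[\min u_0,\infty)$. This interval contains $[1,\infty)$, and $u$ also solves the equation with pressure $\widehat\Phi$.

Let $w$ solve that equation from $w_0$, and put
$$G_t=Z_2+\int_0^t\big(\widehat\Phi(w_\tau)-\Phi(1)\big)\,d\tau.$$
Then $LG_t=w_t-1$, and
$$\frac{d}{dt}\,\frac12\mathbb E|\nabla G_t|^2=-\mathbb E\big[(w_t-1)(\widehat\Phi(w_t)-\Phi(1))\big].\tag{14}$$
The product inside the last expectation is nonnegative.

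Let $\omega=\Phi(1+\gamma)-\Phi(1)>0$, and suppose that $\mathbb E(w_t-1)_+>2\gamma$. By (6), applied with the constant solution 1, the same holds at every $\tau\le t$. Then $\mathbb E[(w_\tau-1)\mathbf 1_{\{w_\tau>1+\gamma\}}]\ge\gamma$, so the right side of (14) is at most $-\gamma\omega$ on $[0,t]$. By (13), this forces $t\le2(\Lambda+2)H/(\gamma\omega)$.

At $t=3(\Lambda+2)H/(\gamma\omega)$ we therefore have $\mathbb E(w_t-1)_+\le2\gamma$. By (6) and (12),
$$\mathbb E(u_{s+t}-1)_+\le\mathbb E(\rho_2)_++\mathbb E(w_t-1)_+\le2\varepsilon+5\gamma=3\varepsilon.$$
Finally, $s+t\le C(\Phi,\varepsilon)\|W\|_{(\beta)}$, as required. ∎

## Appendix B: Proof of Theorem 2

Write $N_\alpha=(1+u^\alpha)^{1/\alpha}$, which is nonincreasing in α. By (2),
$$\Phi_\alpha(u)=\alpha\int_1^{N_\alpha}z^{-\alpha}\,dz.$$
For $\alpha\le\alpha'\le1$, this gives $\Phi_{\alpha'}\le\Phi_\alpha/\alpha$.

For $\alpha'>1$, it gives both $\Phi_{\alpha'}\le\alpha'/(\alpha'-1)$ and $\Phi_{\alpha'}\le\alpha'\log(1+u)$. Averaging these two bounds with weights $1-1/\alpha'$ and $1/\alpha'$ yields $\Phi_{\alpha'}\le1+\Phi_1$.

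Consequently, for every $\alpha'\ge\alpha$,
$$\Phi_{\alpha'}\le\begin{cases}1+\Phi_\alpha/\alpha,&\alpha\le1,\\ \alpha/(\alpha-1),&\alpha>1.\end{cases}$$
By (7), $\|\Phi_{\alpha'}(u)\|_{(\alpha)}\le C(\alpha)$ for all density ratios $u$ and all $\alpha'\ge\alpha$.

Suppose the scheduled flow has accuracy $\varepsilon/3$ at time $t$. As in (8), the function $\int_0^t\Phi_{\alpha(s)}(u_s)\,ds$ is $(\varepsilon/3)$-admissible. Hence $R_\alpha(\varepsilon/3)\le C(\alpha)t$. The upper bound of Theorem 1 now gives $T_\alpha(\varepsilon)\le C(\alpha,\varepsilon)t$. ∎

## Appendix C: Proof of Theorem 3

The constants in Theorem 1 do not depend on $d$. It therefore suffices to prove the limit for $R_\beta(\varepsilon)$, for every $\varepsilon\in(0,1)$.

If $W$ is ε-admissible and $\varphi:\mathbb T^d\to[0,1]$ is smooth, then $\mathbb E[\varphi(u_0-1+LW)]\le\varepsilon$. Integration by parts gives
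$$\mathbb E_{Q_0}\varphi-\mathbb E_{P_r}\varphi-\varepsilon\le\mathbb E\big[|W|\,|L\varphi|\big].\tag{15}$$

Let $I=D_{\rm KL}(Q\|P)$ and $0<\gamma<I$. Put $S=\log u_0=\sum_i\log\frac{dQ}{dP}(x_i)$. Under $Q_0$, the law of large numbers gives $S/d\to I$ in probability. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The constants below do not depend on $d$.

*Lower bound.* Take $\varphi=\chi(S-d(I-\gamma))$. Both φ and $L\varphi$ vanish outside $\{u_0\ge e^{d(I-\gamma)}\}$, which has $P_r$-measure at most $e^{-d(I-\gamma)}$. Since $|LS|+|\nabla S|^2\le Cd$, we have $|L\varphi|\le Cd$.

The left side of (15) tends to $1-\varepsilon$. Let $\theta\in[0,1)$ satisfy $\theta\le\beta$. For large $d$, Hölder's inequality and (3) give
$$(1-\varepsilon)/2\le Cd\,e^{-\theta d(I-\gamma)}\|W\|_{(\beta)}.$$
Thus $\liminf d^{-1}\log R_\beta(\varepsilon)\ge\theta(I-\gamma)$. Let $\gamma\to0$ and $\theta\to\min\{\beta,1\}$.

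*Upper bound.* Let $\tilde u=u_0\,[1-\chi(S-d(I+\gamma))]$ and $m=\mathbb E\tilde u$. Then $0\le\tilde u\le e^{d(I+\gamma)+1}$ and $m\to1$. The function
$$W=\int_0^\infty e^{tL}(\tilde u-m)\,dt$$
is the smooth mean-zero solution of $-LW=\tilde u-m$. It is $(1-m)$-admissible, since $u_0-1+LW\le u_0-\tilde u$.

The Markov kernel $e^{tL}$ is a product of $d$ copies of a diffusion kernel on the circle. By Doeblin's condition, each copy is within $Ce^{-ct}$ of $P$ in total variation, uniformly in the starting point. Hence the operator $e^{tL}-\mathbb E$ has norm at most $2\min\{1,Cde^{-ct}\}$ on $L^\infty$. The same bound holds on $L^1$ by symmetry, and on every $L^\nu$ by interpolation. Integrating in $t$ gives
$$\|W\|_\nu\le C\log(2d)\,\|\tilde u\|_\nu\le C\log(2d)\,e^{(1-1/\nu)d(I+\gamma)}.$$
Take $\nu=1/(1-\beta)$ if $\beta<1$, and $\nu=\infty$ otherwise. Then let $d\to\infty$ and $\gamma\to0$. ∎

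## Appendix D: Proof of Theorem 4

By Theorem 1, it again suffices to estimate $R_\beta(\varepsilon)$. The constants below may depend on $d$, $P_r$, β, and ε.

*Lower bound.* Let $\sigma=c_1M^{-1/d}$. Let $Q_0$ be the mixture of $P_r$, with weight $1/M$, and a fixed smooth bump density rescaled to the ball $B(0,\sigma)$. For a large enough constant $c_1$, we have $u_0\le M$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. For small $b\ge\sigma$, put $\varphi_b(x)=\psi(x/b)$. Then
$$|L\varphi_b|\le Cb^{-2}\mathbf 1_{A_b},\qquad A_b=\{b<|x|<2b\},\qquad P_r(A_b)\asymp b^d.$$
Choose a small constant $b_0$. For large $M$, the left side of (15) is at least $(1-\varepsilon)/2$ for every $\varphi_b$ with $\sigma\le b\le b_0$, and so also for averages of such functions. We bound the right side of (15) in each case.

- If $\beta<2/d$, use $\varphi_{b_0}$. The right side is at most $C\|W\|_{(\beta)}$.
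- If $\beta=2/d$, use $\varphi=J^{-1}\sum_{j=0}^{J-1}\varphi_{2^j\sigma}$ with $J=\lfloor\frac12\log_2(1/\sigma)\rfloor$. The annuli are disjoint, so $\|L\varphi\|_{d/2}\le CJ^{2/d-1}$. The right side is at most $CJ^{2/d-1}\|W\|_{(\beta)}$.
- If $2/d<\beta<1$ or $\beta>1$, use $\varphi_\sigma$. Hölder's inequality gives the bound $C\sigma^{d\min\{\beta,1\}-2}\|W\|_{(\beta)}$.
- If $\beta=1$, use $\varphi_\sigma$. Jensen's inequality on a set $A$ gives $\mathbb E[|W|\mathbf 1_A]\le\|W\|_{(1)}P_r(A)\log(2/P_r(A))$. The right side is therefore at most $C\sigma^{d-2}\log(1/\sigma)\|W\|_{(1)}$.

In every case, $\|W\|_{(\beta)}\ge c\,\Gamma_\beta(M)$.

*Upper bound.* Let $u_0\le M$, and solve $-LW=u_0-1$. On a closed Riemannian manifold of dimension $d\ge3$, the Green function of the Laplacian is bounded in absolute value by $C\operatorname{dist}(x,y)^{2-d}$ [21, Theorem 4.13]. We apply this to the metric $g=p^{2/(d-2)}|dx|^2$, for which $\Delta_gW\,d\mathrm{vol}_g=\operatorname{div}(p\nabla W)\,dx$. For a suitable choice of the additive constant in $W$,
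$$|W(x)|\le C\Big(1+\int\operatorname{dist}(x,y)^{2-d}\,Q_0(dy)\Big)\le C'\Big(1+\sum_{j\ge0}k_j(x)\Big),$$
where $k_j(x)=2^{j(d-2)}Q_0(B(x,2^{-j}))$.

Put $m_j=\min\{2^{jd},M\}$. By Fubini's theorem and $u_0\le M$,
$$\mathbb Ek_j\le b_j,\qquad 0\le k_j\le b_jm_j,\qquad\text{where }b_j=C4^{-j}.$$
It follows that $\|k_j\|_{(\beta)}\le b_jm_j^{\min\{\beta,1\}}$ for $\beta\ne1$.

For $\beta=1$, take $\lambda_j=b_jm_j/\log(1+m_j)$. Convexity gives $e^{k_j/\lambda_j}-1\le k_j/b_j$, so $\|k_j\|_{(1)}\le\lambda_j$.

Split the sum at $J=\lfloor d^{-1}\log_2M\rfloor$. Beyond $J$, these bounds decay geometrically. For $j\le J$, they are of order $2^{j(d\min\{\beta,1\}-2)}$, with an extra factor $1/(1+j)$ when $\beta=1$. Summing gives $\|W\|_{(\beta)}\le C\Gamma_\beta(M)$ whenever $\beta\ne2/d$.

For $\beta=2/d$, the terms with $j>J$ contribute $O(1)$. For the others, we use a summation in the style of Hedberg and Wolff [22]. Let $\nu=d/(d-2)$ and $K_j=\sum_{i\le j}k_i$. Then $K_j\le C2^{j(d-2)}$, so $K_j^{\nu-1}\le C4^j$. Telescoping gives
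$$\mathbb EK_J^\nu\le\nu\sum_{j\le J}\mathbb E\big[k_jK_j^{\nu-1}\big]\le C(J+1).$$
Therefore $\|W\|_{(\beta)}\le C(\log M)^{1-2/d}$. ∎

## References

[1] I. Goodfellow *et al.*, "Generative adversarial nets," *NeurIPS*, 2014.

[2] S. Nowozin, B. Cseke, and R. Tomioka, "$f$-GAN: Training generative neural samplers using variational divergence minimization," *NeurIPS*, 2016.

[3] M. Arjovsky and L. Bottou, "Towards principled methods for training generative adversarial networks," arXiv:1701.04862, 2017.

[4] G. R. Kurri, T. Sypherd, and L. Sankar, "Realizing GANs via a tunable loss function," arXiv:2106.05232, 2021.

[5] T. Sypherd, M. Diaz, L. Sankar, and P. Kairouz, "A tunable loss function for binary classification," *ISIT*, 2019.

[6] G. R. Kurri, M. Welfert, T. Sypherd, and L. Sankar, "α-GAN: Convergence and estimation guarantees," arXiv:2205.06393, 2022.

[7] M. Welfert, G. R. Kurri, K. Otstot, and L. Sankar, "Addressing GAN training instabilities via tunable classification losses," arXiv:2310.18291, 2023.

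[8] Y.-J. Huang and Y. Zhang, "GANs as gradient flows that converge," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] Y. Gao *et al.*, "Deep generative learning via variational gradient flow," *ICML*, 2019.

[10] M. Yi, Z. Zhu, and S. Liu, "MonoFlow: Rethinking divergence GANs via the perspective of Wasserstein gradient flows," *ICML*, 2023.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[12] H. Brezis and A. Friedman, "Nonlinear parabolic equations involving measures as initial conditions," *J. Math. Pures Appl.*, vol. 62, 1983.

[13] M. Pierre, "Nonlinear fast diffusion with measures as data," in *Nonlinear Parabolic Equations: Qualitative Properties of Solutions*. Longman, 1987.

[14] M. M. Porzio, F. Smarrazzo, and A. Tesei, "Radon measure-valued solutions for a class of quasilinear parabolic equations," *Arch. Ration. Mech. Anal.*, vol. 210, 2013.

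[15] J. L. Vázquez, *Smoothing and Decay Estimates for Nonlinear Diffusion Equations*. Oxford University Press, 2006.

[16] Y. J. Kim and R. J. McCann, "Potential theory and optimal convergence rates in fast nonlinear diffusion," *J. Math. Pures Appl.*, vol. 86, 2006.

[17] D. Aldous, "Some inequalities for reversible Markov chains," *J. London Math. Soc.*, vol. 25, 1982.

[18] L. Lovász and P. Winkler, "Mixing of random walks and other diffusions on a graph," in *Surveys in Combinatorics*, 1995.

[19] M. G. Crandall and M. Pierre, "Regularizing effects for $u_t+A\varphi(u)=0$ in $L^1$," *J. Funct. Anal.*, vol. 45, 1982.

[20] H. Brezis, "Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations," in *Contributions to Nonlinear Functional Analysis*. Academic Press, 1971.

[21] T. Aubin, *Some Nonlinear Problems in Riemannian Geometry*. Springer, 1998.

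[22] L. I. Hedberg and T. H. Wolff, "Thin sets in nonlinear potential theory," *Ann. Inst. Fourier*, vol. 33, 1983.
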